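# A Short Convergence Proof for Inexact Stochastic Gradient Descent in Bilevel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel learning uses hypergradients that are both sampled and computed inexactly. Salehi, Mukherjee, Roberts and Ehrhardt proved a convergence rate for the resulting stochastic gradient method, using recursively defined weights and an infinite product. We give a short, self-contained proof of their theorem that needs neither. We sum one descent inequality and absorb the sampling noise into a running maximum. The result is also stronger: the initial step size is unrestricted, and the problem-dependent constant multiplying the hypergradient error becomes the absolute constant 4.

## I. Introduction

In bilevel learning, the parameters of a reconstruction model are fitted by scoring its minimizers against training data. With $m$ training samples, the problem is

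$$
\min_{\theta\in\mathbb R^d} f(\theta):=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta):=g_i(\hat x_i(\theta)),\qquad \hat x_i(\theta):=\arg\min_x h_i(x,\theta). \tag{1}
$$

A practical gradient method samples the sum and solves the lower-level problems only to a tolerance. The tolerance introduces a bias, whose accumulated effect may be unbounded. The sampling introduces noise, whose variance may grow with the objective.

Salehi, Mukherjee, Roberts and Ehrhardt [1, Theorem 1] control both effects for decaying step sizes and arbitrary accuracy schedules. The main difficulty is circular: the noise is bounded in terms of $\mathbb E[f(\theta^k)]$, which is itself bounded in terms of the noise. In this paper, we close that circle with a single linear inequality.

### A. Related work

Khaled and Richtárik [2] handle objective-dependent noise, described by their ABC condition, by weighting the descent inequalities so that they telescope. This technique was extended to decreasing step sizes in [3] and to biased gradients in [4]. The proof in [1] follows this line. It imports a biased ABC condition from [5], proves a weighted descent lemma with three free parameters, and passes to a weighted average. It then removes the weights through four estimates and an infinite product.

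For exact stochastic gradients, the shortest argument we know is due to Lei, Hu, Li and Tang [6, Theorem 2(a)], and it is the closest to ours. It passes through the descent recursion twice. The first pass gives an exponential bound on the expected objective, and the second substitutes that bound and sums. A direct adaptation to inexact gradients keeps both passes and places the exponential in front of the error term.

A third route uses the Robbins–Siegmund theorem [7], as in [8]. That theorem is itself proved by normalizing with a product. It also assumes summable perturbations, which [1] does not.

Our ingredients are classical:

- The bound on a gradient by a function value, and the resulting second-moment bound, appear in [6, Lemma 1] and [2, Lemma 1 and Proposition 2]. The latter has $B=0$, which is why no restriction on the initial step size is needed.
- The bias is handled by Young's inequality, as in [1], [5].
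- Adding the accumulated descent to the objective goes back at least to [7].
- Absorbing a maximum when its coefficients have a small sum is a folklore device from differential equations.

What we contribute is their combination into a proof of the theorem of [1], which we have not seen elsewhere. No result from these references is assumed below.

### B. Contributions

We prove [1, Theorem 1] in full, with one summation and no auxiliary lemmas. Table I compares the arguments. We also recover the decay rates and the fixed-horizon rate of [1], the latter with polynomial dependence on the step size constant.

**Table I.** What each proof needs after its one-step descent inequality.

| Proof | Inexact gradients | Remaining steps | Constant on the error term |
|---|---|---|---|
| Salehi et al. [1] | yes | weighted telescoping, weighted average, infinite product, four estimates | proportional to the product |
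| Lei et al. [6] | no | exponential bound on the objective, substitution, summation | not applicable |
| This paper | yes | one summation, then a maximum | $4$ |

## II. The method

Let $v\sim\mathcal D$ be a random vector in $\mathbb R^m$, and put $f_v:=\frac1m\sum_{i=1}^m v_if_i$. We study the method of [1] unchanged.

> **Algorithm 1** (Inexact stochastic gradient descent).
> Fix $\theta^0\in\mathbb R^d$ and deterministic step sizes $\alpha_k>0$ and accuracies $\epsilon_k\ge0$. For $k=0,1,\dots$, draw $v^k\sim\mathcal D$ independently of the past and set
> $$
> z^k=\nabla f_{v^k}(\theta^k)+e^k,\qquad \theta^{k+1}=\theta^k-\alpha_kz^k. \tag{2}
> $$

Here $e^k$ is the error left by the lower-level and linear-system solvers when they are run to accuracy $\epsilon_k$. It may have nonzero mean and may depend on $v^k$.

## III. Convergence analysis

*Sampling model.* As in [1], we require $\mathbb E[v_i]=1$ and $\mathbb E[v_i^2]<\infty$ for every $i$. Set $\nu^2:=\max_i\mathbb E[v_i^2]$, so that $\nu\ge1$. The entries of $v$ need not be independent.

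*Notation.* We write $\mathbb E_k$ for expectation conditional on the history before $v^k$ is drawn. For $K\ge1$, let

$$
r_k:=\mathbb E\big[\|\nabla f(\theta^k)\|^2\big],\qquad \mathcal E_K:=\min_{0\le k<K}r_k,\qquad S_K:=\sum_{k=0}^{K-1}\alpha_k\epsilon_k^2,\qquad L_K:=\frac{S_K}{K\alpha_K}.
$$

The following assumptions are those of [1].

**Assumption 1.** Every $f_i$ is bounded below and has a Lipschitz continuous gradient.

Let $\ell>0$ be a common Lipschitz constant for the $\nabla f_i$, and hence for $\nabla f$. Adding constants to the $f_i$ changes no gradient, so from now on we take $f_i\ge0$.

**Assumption 2.** The errors satisfy $\mathbb E_k[\|e^k\|^2]\le\epsilon_k^2$ for every $k\geq 0$.

**Assumption 3.** The step sizes are positive and non-increasing, with $\sum_k\alpha_k^2<\infty$ and $k\alpha_k\to\infty$.

*Proof strategy.* We track the expected objective plus the accumulated squared gradients. Let $M_K$ be the largest value of this quantity up to time $K$. The noise at step $k$ adds at most a constant times $\alpha_k^2M_K$. By square summability, all steps beyond some fixed index together add at most $M_K/2$, and this term can be moved to the left-hand side.

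**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\sum_k\alpha_k^2<\infty$. Then there is a constant $C_1>0$ such that, for all $K\ge1$,*

$$
\sum_{k=0}^{K-1}\alpha_kr_k\le C_1+4S_K. \tag{3}
$$

*If Assumption 3 also holds, then*

$$
\mathcal E_K\le\frac{C_1}{K\alpha_K}+4L_K, \tag{4}
$$

*and $\mathcal E_K\to0$ whenever $L_K\to0$.*

The complete proof is in Appendix A. The second assertion is [1, Theorem 1], with $C_2=4$ and without the upper bound on $\alpha_0$.

*Remark 1.* In [1], Assumption 3 is printed for $k\ge1$, while the proof uses monotonicity from $k=0$. We use the latter reading, but the former is covered too. If $0<\alpha_0<\alpha_1$, then $\alpha_k\ge(\alpha_0/\alpha_1)\alpha_K$ for all $k<K$. Hence (3) gives (4) with its right-hand side multiplied by $\alpha_1/\alpha_0$.

### A. Decay regimes and their rates

Estimating $S_K$ gives the rates of [1, Corollary 1]. We state the order of the step sizes as a two-sided bound because (4) divides by $\alpha_K$.

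**Corollary 1.** *Let Assumptions 1–3 hold with $\alpha_k=\Theta(k^{-q})$ and $\frac12<q<1$, and let $p>0$.*

1. *If $\epsilon_k=\mathcal O(k^{-p})$, then*
$$
\mathcal E_K=\begin{cases}\mathcal O\big(K^{-\min\{2p,\,1-q\}}\big),&q+2p\ne1,\\ \mathcal O\big(K^{-(1-q)}\log K\big),&q+2p=1.\end{cases}
$$
2. *If $\epsilon_k=\mathcal O((\log k)^{-p})$, then $\mathcal E_K=\mathcal O((\log K)^{-2p})$.*

### B. Constant step size on a fixed horizon

The fixed-horizon rate [1, Corollary 3] is proved there from the weighted descent lemma. It too can be obtained without weights.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $\alpha_k=\alpha>0$ for $k<K$. Then*

$$
\mathcal E_K\le\Big(\frac1{K\alpha}+2\ell^2\nu^2\alpha\Big)\Big(2f(\theta^0)+(1+2\ell\alpha)S_K\Big). \tag{5}
$$

*In particular, for every fixed $c>0$, the choices $\alpha=c/\sqrt K$ and $\epsilon_k=\mathcal O(k^{-1/4})$ give $\mathcal E_K=\mathcal O(K^{-1/2})$.*

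Both corollaries are proved in Appendix B. Appendix C discusses the constants and shows that the proof covers the general ABC condition.

## IV. Conclusion and future work

The convergence theorem for inexact stochastic gradient descent follows from one descent inequality and one summation. Square summability is used only to make a tail of $\sum_k\alpha_k^2$ small. Consequently, the smoothness constant, the sampling scheme and the early steps affect only the additive constant in (3). It would be interesting to find an equally short argument for the preconditioned variant tested in [1].

## Appendix A. Proof of Theorem 1

**One step.** Integrating the gradient along a segment gives, for $\phi\in\{f,f_1,\dots,f_m\}$,

$$
0\le\phi(\theta-s)\le\phi(\theta)-\langle\nabla\phi(\theta),s\rangle+\tfrac\ell2\|s\|^2. \tag{6}
$$

Taking $\phi=f_i$ and $s=\nabla f_i(\theta)/\ell$ shows that $\|\nabla f_i(\theta)\|^2\le2\ell f_i(\theta)$. By convexity of $\|\cdot\|^2$,

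$$
\mathbb E_v\big[\|\nabla f_v(\theta)\|^2\big]\le\frac1m\sum_{i=1}^m\mathbb E[v_i^2]\,\|\nabla f_i(\theta)\|^2\le2\ell\nu^2f(\theta). \tag{7}
$$

Now take $\phi=f$, $\theta=\theta^k$ and $s=\alpha_kz^k$ in (6), and write $g=\nabla f(\theta^k)=\mathbb E_k[\nabla f_{v^k}(\theta^k)]$. Then

$$
\begin{aligned}
2\mathbb E_k[f(\theta^{k+1})]&\le2f(\theta^k)-2\alpha_k\|g\|^2-2\alpha_k\mathbb E_k[\langle g,e^k\rangle]+\ell\alpha_k^2\,\mathbb E_k[\|z^k\|^2]\\
&\le2f(\theta^k)-\alpha_k\|g\|^2+\alpha_k\epsilon_k^2+2\ell\alpha_k^2\big(2\ell\nu^2f(\theta^k)+\epsilon_k^2\big).
\end{aligned} \tag{8}
$$

The second line uses $-2\langle g,e^k\rangle\le\|g\|^2+\|e^k\|^2$ and $\|z^k\|^2\le2\|\nabla f_{v^k}(\theta^k)\|^2+2\|e^k\|^2$, followed by (7) and Assumption 2.

Set $u_k:=2\mathbb E[f(\theta^k)]+\sum_{j<k}\alpha_jr_j$. Move $\alpha_k\|g\|^2$ to the left in (8) and take expectations. Since $2\mathbb E[f(\theta^k)]\le u_k$, we obtain

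$$
u_{k+1}\le u_k+2\ell^2\nu^2\alpha_k^2\,u_k+(1+2\ell\alpha_k)\,\alpha_k\epsilon_k^2. \tag{9}
$$

In particular, every $u_k$ is finite, and so is $M_K:=\max_{0\le k\le K}u_k$.

**One summation.** Fix $n$ such that $4\ell^2\nu^2\sum_{k\ge n}\alpha_k^2\le1$. Since $\nu\ge1$, we also have $2\ell\alpha_k\le1$ for $k\ge n$. For every $j\le K$,

$$
u_j\le M_n+\tfrac12M_K+2S_K. \tag{10}
$$

This is immediate for $j\le n$, and for $j>n$ it follows by summing (9) over $n\le k<j$. Maximizing over $j\le K$ and subtracting $\frac12M_K$ gives $M_K\le2M_n+4S_K$. Since $\sum_{k<K}\alpha_kr_k\le u_K\le M_K$, this proves (3) for any positive $C_1\ge2M_n$.

Under Assumption 3, monotonicity gives $K\alpha_K\mathcal E_K\le\sum_{k<K}\alpha_kr_k$, which yields (4). The final claim follows from $K\alpha_K\to\infty$. ∎

## Appendix B. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By (4), $\mathcal E_K=\mathcal O\big(K^{q-1}(1+S_K)\big)$.

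In case 1, $S_K=\mathcal O\big(\sum_{k=1}^Kk^{-q-2p}\big)$. This is $\mathcal O(K^{1-q-2p})$, $\mathcal O(\log K)$ or $\mathcal O(1)$ according as $q+2p$ is less than, equal to or greater than $1$.

In case 2, split $S_K$ at $k=\sqrt K$. The earlier terms sum to $\mathcal O(K^{(1-q)/2})$. The later terms satisfy $\log k\ge\frac12\log K$, so they sum to $\mathcal O(K^{1-q}(\log K)^{-2p})$. The second bound dominates the first and gives the stated rate. ∎

*Proof of Corollary 2.* Put $\gamma_k:=2\mathbb E[f(\theta^k)]$, $a:=2\ell^2\nu^2\alpha^2$ and $G:=\gamma_0+(1+2\ell\alpha)S_K$. Then (5) reads $K\alpha\mathcal E_K\le(1+Ka)G$. This is clear if $\alpha\mathcal E_K\le aG$, so suppose that $\alpha\mathcal E_K>aG$.

Inequality (8) holds for any positive step sizes. Taking expectations and summing gives

$$
\gamma_j+j\alpha\mathcal E_K\le G+a\sum_{k<j}\gamma_k,\qquad0\le j\le K.
$$

Since $\alpha\mathcal E_K>aG$, induction on $j$ shows that $\gamma_j\le G$ for all $j\le K$. The case $j=K$, together with $\gamma_K\ge0$, now gives (5). For the stated schedules, $S_K=cK^{-1/2}\sum_{k<K}\epsilon_k^2=\mathcal O(1)$, and the rate follows. ∎

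## Appendix C. Constants and more general noise

Nothing in this appendix is needed for Theorem 1.

### A. The coefficient of the error

For $0<\delta\le1$, choose $n$ with $4\ell^2\nu^2\sum_{k\ge n}\alpha_k^2\le\delta^2$. Then (10) becomes

$$
u_j\le M_n+\tfrac{\delta^2}2M_K+(1+\delta)S_K.
$$

After changing $C_1$, the constant $4$ in (3) and (4) may therefore be replaced by $(1+\delta)/(1-\delta^2/2)$, and hence by any number greater than $1$.

No number below $1$ works in (3). Take $m=d=1$, $v=1$, $f(\theta)=\theta^2/2$, $\theta^0=1$, $e^k=-1$ and $\epsilon_k=1$. The iterates never move, so $\sum_{k<K}\alpha_kr_k=S_K$, which diverges under Assumption 3.

### B. The additive constant

Iterating (9) with $1+t\le\exp(t)$ gives, under Assumption 3,

$$
M_j\le\exp\Big(2\ell^2\nu^2\sum_{k=0}^\infty\alpha_k^2\Big)\Big(2f(\theta^0)+(1+2\ell\alpha_0)\sum_{k<j}\alpha_k\epsilon_k^2\Big).
$$

With $j=n$, this provides an explicit $C_1$ that is valid for all errors satisfying Assumption 2. We do not claim that it is smaller than the corresponding constant in [1]. With $j=K$, it gives a version of (4) whose two constants do not depend on the accuracies, at the cost of an exponential factor in front of $L_K$.

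### C. The general ABC condition

Apart from unbiasedness, the sampling model enters the proof only through (7). Suppose instead that $f\ge f^{\inf}$ has an $\ell$-Lipschitz gradient, and that an unbiased gradient estimator has second moment at most

$$
2A\big(f(\theta)-f^{\inf}\big)+B\|\nabla f(\theta)\|^2+C,\qquad A,B,C\ge0.
$$

Shift $f$ so that $f^{\inf}=1$. By (6), $\|\nabla f\|^2\le2\ell f$, so the second moment is at most $(2A+2B\ell+C)f(\theta)$. Thus the bound $2\ell\nu^2f(\theta)$ in (7) holds with $\nu^2=\max\{1,(2A+2B\ell+C)/(2\ell)\}$, and the rest of Appendix A applies unchanged.
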